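# Verifiable rates of convergence to the oracle distribution and honest inference after the Adaptive LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Lahiri [*Ann. Statist.* **41** (2013) 1232–1259] determined how fast the Adaptive LASSO approaches its oracle distribution when all nonzero coefficients are large. That assumption cannot be confirmed from data, and oracle confidence intervals can fail completely without it. We ask how much of the oracle approximation can be verified when $p\ge n$, the design covariance and the error variance are unknown, and the regression parameter is only known to have at most $k$ nonzero components. With $s$ selected variables, the best verifiable bound on the root mean square standardized bias has exact order $s^{-1/4}+k\log p/\sqrt{ns}$. Intervals of oracle length that control the false coverage rate uniformly over all $k$-sparse parameters exist if and only if this quantity tends to zero. For $k\asymp s$ this is the range $1\ll s\ll n/(\log p)^2$, whereas honest root-$n$ intervals for a single coefficient require $k=O(\sqrt n/\log p)$. A semidefinite program reaches sparsity $n^{2/3}$, up to logarithmic factors. Under the bipartite planted clique conjecture, no polynomial time method goes further.

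## 1. Introduction

Suppose that we observe
$$
y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}
$$
where $x_i\in\mathbb R^p$, the errors are i.i.d. with variance $\sigma^2$, and $\beta$ has a small support $I$. The Adaptive LASSO (ALASSO) of Zou (2006) minimizes
$$
\sum_{i=1}^n(y_i-x_i'u)^2+\lambda_n\sum_{j=1}^p|u_j|/|\tilde\beta_j|^{\gamma}
$$
over $u$, where $\tilde\beta$ is an initial estimator. Let $\hat I$ be the support of the minimizer. The oracle property [Fan and Li (2001)] states that $\hat I=I$ with probability tending to one, and that the selected coefficients have the limit law of least squares in the true model.

Chatterjee and Lahiri (2013) asked how accurate the resulting inference is. They identified the bias caused by the penalty, corrected it, and showed that the residual bootstrap is second order correct in increasing dimensions. By the Karush–Kuhn–Tucker conditions, removing the penalty bias amounts to refitting least squares on $\hat I$. The refitted estimator satisfies
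$$
\sqrt n\,\{\hat\beta_j(\hat I)-\beta_j\}/\sigma=\xi_j(\hat I)+b_j(\hat I),\qquad j\in\hat I. \tag{1.2}
$$
Here $\xi(T)$ is the error that an oracle would make if $T$ were the true model, and $b(T)$ is the standardized bias due to the variables left out of $T$.

Oracle theory disposes of $b(\hat I)$, and of the randomness of $\hat I$, by a *beta-min condition*: every nonzero coefficient is assumed to be large. No test can confirm this condition, and without it the coverage of an oracle confidence interval (CI) can tend to zero [Leeb and Pötscher (2005), Pötscher (2009)]. The usual alternative is to debias the estimator, which gives up the oracle variance. When the covariance of $x_i$ is unknown and unstructured, it also limits the sparsity: honest intervals of length $O(n^{-1/2})$ for one coefficient require $|I|=O(\sqrt n/\log p)$ [Cai and Guo (2017)].

We therefore ask a different question about accuracy: **how close to the oracle distribution can the data show the estimator to be?** We assume only that $|I|\le k$, and we seek an upper confidence bound for $\|b(\hat I)\|^2$ that is valid for all such $\beta$. The bound should be small when $\beta$ happens to consist of $s$ large coefficients. There are three main findings.

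First, the root mean square bias $\|b(\hat I)\|/\sqrt s$ can be verified to be of order
$$
\rho_n=s^{-1/4}+\frac{k\log p}{\sqrt{ns}}, \tag{1.3}
$$
and of no smaller order (Theorems 3.1 and 3.2). The same statistic also bounds the effect of the randomness of $\hat I$. It is valid for every selection rule, including the ALASSO with a data-driven penalty.

Second, CIs of oracle length whose false coverage rate is controlled uniformly over all $k$-sparse $\beta$ exist **if and only if** $\rho_n\to0$ (Theorem 4.2). They are the ordinary normal or bootstrap intervals, widened when the verification fails. For bounded $s$ we recover the classical impossibility. For $k\asymp s\to\infty$, honest oracle inference is possible precisely when $s=o(n/(\log p)^2)$. No sparsity of the covariance matrix or of its inverse is needed.

Third, computation imposes a limit of its own. A semidefinite program verifies the rate
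$$
\rho_n^+=s^{-1/4}\Big(1+\frac{k\log p}{\sqrt n}\Big). \tag{1.4}
$$
Under the bipartite planted clique conjecture, no polynomial time method improves on $\min\{\rho_n^+,1\}$ by more than logarithmic factors (Theorems 5.1 and 5.2). Thus, for sparsities between about $n^{2/3}$ and $n$, the oracle property can be attained efficiently and can be verified in principle, but under the conjecture it cannot be verified efficiently.

The upper bounds rest on two tools. A stability lemma bounds, by an observable quantity, the distance from any selected model to one model that does not depend on the errors. The bias is then estimated by debiasing all selected coordinates at once in an operator norm. The error of order $k\log p/\sqrt n$ that is unavoidable for one coordinate is thereby incurred only once for the whole vector.

Section 2 states the conditions. Sections 3, 4 and 5 treat verifiable rates, honest intervals and polynomial time procedures, respectively. All proofs are in Section 6. We first describe the closest earlier work.

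The higher order theory of Chatterjee and Lahiri (2013) was extended by Das, Gregory and Lahiri (2019) and Das, Chatterjee and Lahiri (2019), again under beta-min conditions. Debiased estimators are due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Mitra and Zhang (2016) debias a prespecified group of coefficients by a matrix of scores. Sparsity beyond $\sqrt n$ has been reached when the inverse covariance is known or sparse [Javanmard and Montanari (2018), Bellec and Zhang (2022)], or when few coefficients are assumed to be small [Li (2020)]. Berk et al. (2013) and Lee et al. (2016) obtain uniform validity by changing the target so that it absorbs $b(\hat I)$. Our target is $\beta$ itself. For a single coefficient, Armstrong, Kolesár and Kwon (2020) show that a bound on the effect of the controls cannot be usefully learned from the data.

The false coverage rate is due to Benjamini and Yekutieli (2005). That average coverage permits adaptation is known from Cai, Low and Ma (2014) and Armstrong, Kolesár and Plagborg-Møller (2022). Our statistic combines the contrast of Hausman (1978) with the risk estimation idea of Li (1989) and Nickl and van de Geer (2013). One of our least favorable priors adapts that of Cai and Guo (2017). The semidefinite program uses the dual bound for sparse eigenvalues of d'Aspremont et al. (2007) and Berthet and Rigollet (2013). The passage from bits to Gaussian variables in our reduction follows Ma and Wu (2015) and Gao, Ma and Zhou (2017).

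## 2. Preliminaries and regularity conditions

### 2.1. Theoretical set up

Let $X$ be the $n\times p$ design matrix. Put $Z=n^{-1/2}X$, with columns $z_j$, and write $\ell=\log p$. For $T\subset\{1,\dots,p\}$, let $P_T$ be the projection onto the span of $Z_T$ and let $P_T^\perp=\mathbb I-P_T$. Let $O_T$ be the $p\times n$ matrix whose rows in $T$ form $(Z_T'Z_T)^{-1}Z_T'$ and whose other rows vanish. The Moore–Penrose inverse is used if needed. Define
$$
\hat\beta(T)=n^{-1/2}O_Ty,\qquad e(T)=P_T^\perp y,\qquad \hat\sigma^2(T)=\frac{\|e(T)\|^2}{n-|T|},
$$
and let $v_j(T)$ be the squared norm of the $j$th row of $O_T$. The two terms in (1.2) are
$$
\xi(T)=\sigma^{-1}O_T\varepsilon,\qquad b(T)=\sigma^{-1}O_TX_{T^c}\beta_{T^c}.
$$
For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ denote the operator norm, the Frobenius norm and the largest absolute entry. The $|T|\times p$ matrix $E_T$ extracts the coordinates in $T$. We fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha/2)$.

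### 2.2. Conditions

Fix a constant $M\ge4$. The integers $p,k,s$ depend on $n$.

**(C.1)** The $x_i$ are i.i.d. with mean zero. Their covariance $\Sigma$ has all eigenvalues in $[1/M,M]$, and $\|a'x_1\|_{\psi_2}\le M\|a\|$ for all $a$.

**(C.2)** The $\varepsilon_i$ are i.i.d. and independent of $X$, with mean zero, variance $\sigma^2>0$ and $\|\varepsilon_1\|_{\psi_2}\le M\sigma$.

**(C.3)** $|I|\le k$.

**(C.4)** $|I|=s$ and $\min_{j\in I}|\beta_j|\ge\sigma\beta_n^{\min}$. Here $\beta_n^{\min}$ is any given sequence with $\beta_n^{\min}\ge A_0\sqrt{\ell/n}$, and $A_0$ is the constant of Theorem 3.1.

**(C.5)** $p\ge n$, $1\le s\le k/2$ and $k\ell=o(n)$.

**(C.6)** $k\le p^{1/2-c_0}$ for some constant $c_0>0$.

Let $\mathcal P_n$ be the class of laws satisfying (C.1)–(C.3), and let $\mathcal O_n\subset\mathcal P_n$ consist of those that also satisfy (C.4). Validity will always be required on $\mathcal P_n$. The beta-min condition (C.4) only specifies where we want oracle performance, and our lower bounds hold however large $\beta_n^{\min}$ is.

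Procedures may be randomized and may depend on $M$, $k$ and $s$. They may not depend on $\Sigma$, $\sigma$ or the error law. Condition (C.5) is assumed throughout. Condition (C.6), familiar from Cai and Guo (2017), is needed only for lower bounds.

We call a pair of statistics $(\hat I,\hat B)$, with $\hat B\in[0,\infty]$, a *certificate* if
$$
\liminf_{n\to\infty}\ \inf_{\mathbf P\in\mathcal P_n}\mathbf P\big(\|b(\hat I)\|^2\le\hat B\big)\ge1-\alpha. \tag{2.1}
$$

## 3. Verifiable rates of convergence to the oracle distribution

### 3.1. Construction of the certificate

Fix $T$ with $1\le|T|\le k$, and write $\hat\sigma=\hat\sigma(T)$. The statistic
$$
\hat m(T)=\#\Big\{j\in T:\frac{\sqrt n|\hat\beta_j(T)|}{\hat\sigma\sqrt\ell}<A_2\Big\}+\sum_{j\notin T}\Big(\frac{|z_j'e(T)|}{\hat\sigma\sqrt\ell}-A_1\Big)_+^2 \tag{3.1}
$$
measures how many of the decisions to include or exclude a variable are doubtful. It cannot detect coefficients below the noise level, so a second statistic is needed for their effect on the fit.

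Choose a $|T|\times n$ matrix $W=W(T)$ and a number $\delta=\delta(T)\ge0$, depending only on $X$ and $T$, such that
$$
\|W\|^2\le2M,\qquad \|(WZ-E_T)h\|\le\delta\|h\|\quad\text{for all $2k$-sparse }h. \tag{3.2}
$$
The pair $W=0$, $\delta=1$ always qualifies. Let $\delta_0(T)$ be the smallest feasible $\delta$. The vector $We(T)$ estimates the nonzero part of $-\sigma b(T)$, and we put
$$
Q(T)=\|We(T)\|^2/\hat\sigma^2-\|WP_T^\perp\|_F^2 .
$$
For $t\ge1$, let $\hat u=t+\hat m(T)\ell$ and define
$$
B(T)=A_3\Big\{Q(T)_++\sqrt{|T|\hat u}+\hat u+k\ell\,(\delta^2+k/n)\Big\}. \tag{3.3}
$$
We set $B(T)=\infty$ unless $1\le|T|\le k$, $\hat\sigma>0$ and $\hat m(T)\le k$.

### 3.2. Upper and lower bounds

**Theorem 3.1.** *There are constants $A_0,\dots,A_3,K$, depending only on $M$, with the following property for all large $n$. For every $\mathbf P\in\mathcal P_n$, every $t\in[1,k\ell]$ and every choice satisfying (3.2), there is a set $T_0$, determined by $(X,\beta,\sigma)$, such that the following hold with probability at least $1-K(e^{-t}+p^{-2})$.*

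*(a) For all $T$ simultaneously,*
$$
\|b(T)\|^2+\|\xi(T)-\xi(T_0)\|^2+\ell\,|T\triangle T_0|\le B(T).
$$

*(b) Let $I^+=\{j:|\beta_j|\ge A_0\sigma\sqrt{\ell/n}\}$. For every $T\supset I^+$ with $1\le|T|\le k$ and $m=|(T\cup I)\setminus I^+|\le k/K$, we have $\hat m(T)\le Km$ and*
$$
B(T)\le K\Big\{\sqrt{|T|(t+m\ell)}+t+m\ell+k\ell\,(\delta^2(T)+k/n)\Big\}.
$$

*(c) $\delta_0^2(T)\le Kk\ell/n$ whenever $1\le|T|\le k$.*

Since $T_0$ does not depend on the errors, $\xi(T_0)$ is a true oracle error vector: given $X$, it is a fixed linear function of $\varepsilon$. Part (a) therefore bounds the distance from the actual errors (1.2) to oracle errors, however $\hat I$ was chosen.

Take $\delta=\delta_0$ and a large constant $t$. Then $(\hat I,B(\hat I))$ is a certificate. On $\mathcal O_n$, whenever $\hat I=I$, parts (b) and (c) give
$$
B(\hat I)\le Kt\,\{\sqrt s+(k\ell)^2/n\}\le Kt\,s\rho_n^2 \tag{3.4}
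$$
on the event of the theorem. The next result shows that this order is exact.

**Theorem 3.2.** *Assume (C.6). For every $\eta>0$ there is $c>0$ such that every certificate satisfies*
$$
\limsup_{n\to\infty}\ \inf_{\mathbf P\in\mathcal O_n}\mathbf P\big(\hat I=I,\ \hat B\le c\,s\rho_n^2\big)\le\alpha+\eta .
$$

**Remark 1.** Verification does not require the beta-min condition to hold exactly, or selection to be consistent. Suppose that $\rho_n\to0$, $t=o(s)$, $|I^+|=s$ and $\hat I\supset I^+$. By Theorem 3.1(b), $B(\hat I)/s$ still tends to zero in the presence of $o(s/\ell)$ false selections and $o(s/\ell)$ coefficients of arbitrary size below the beta-min level.

## 4. Honest confidence intervals of oracle length

A *procedure* reports a set $\hat I$ and intervals $J_j$, $j\in\hat I$. Its false coverage rate is
$$
\mathrm{FCR}=\mathbf E\,\frac{\#\{j\in\hat I:\beta_j\notin J_j\}}{|\hat I|\vee1}.
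$$
The procedure is *honest* if $\limsup_n\sup_{\mathcal P_n}\mathrm{FCR}\le\alpha$. It has the *oracle property* if, for every $\eta>0$, the following event has probability tending to one uniformly on $\mathcal O_n$:
$$
\hat I=I,\quad\text{and}\quad |J_j|\le2(z+\eta)\,\sigma\sqrt{v_j(I)/n}\ \text{ for all but at most $\eta s$ indices } j\in I .
$$

Let $\hat I$ be any selection rule. Choose $\epsilon_n\to0$ and $t=t_n\to\infty$, with $\epsilon_n>0$ and $t_n\le k\ell$. Put
$$
\widehat{\mathrm{se}}_j=\hat\sigma(\hat I)\sqrt{v_j(\hat I)/n},\qquad \hat\omega^2=\max\Big\{1,\frac{B(\hat I)}{\epsilon_n|\hat I|}\Big\}.
$$
Let $c_j^\pm\ge z-\epsilon_n$ be critical values, possibly random. They may equal $z$, or be bootstrap-$t$ values raised to this floor when necessary. Define
$$
J_j=\big[\hat\beta_j(\hat I)-\hat\omega\,c_j^-\widehat{\mathrm{se}}_j,\ \hat\beta_j(\hat I)+\hat\omega\,c_j^+\widehat{\mathrm{se}}_j\big], \tag{4.1}
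$$
with $J_j=\mathbb R$ if $B(\hat I)=\infty$. When $\hat\omega=1$, these are the intervals that ignore selection altogether.

**Theorem 4.1.** *For every selection rule and every choice satisfying (3.2), the procedure (4.1) is honest.*

**Theorem 4.2.** *Assume (C.6). An honest procedure with the oracle property exists if and only if*
$$
s\to\infty\qquad\text{and}\qquad k\log p=o(\sqrt{ns}). \tag{4.2}
$$
*Under (4.2), one may use (4.1) with $\delta=\delta_0$, $c_j^\pm=z$, $\epsilon_n=\rho_n$, $t_n=\rho_n^{-1/2}$ and any rule for which $\mathbf P(\hat I=I)\to1$ uniformly on $\mathcal O_n$. Then $\mathbf P(\hat\omega=1)\to1$ uniformly on $\mathcal O_n$. The sufficiency does not need (C.6).*

**Remark 2.** The widening need not cost any higher order accuracy. Suppose that (4.2) holds and $s/\log n\to\infty$. Take $t_n=2\log n$ and let $\epsilon_n\to0$ slowly enough. Theorem 3.1 then gives $\mathbf P(\hat I=I,\ \hat\omega\ne1)=O(n^{-2})$ uniformly on $\mathcal O_n$. This is of smaller order than the bootstrap refinements studied by Chatterjee and Lahiri (2013).

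**Remark 3.** The guarantee concerns the proportion of selected coefficients that are covered. It does not say that each one is covered with probability $1-\alpha$, and so it does not conflict with the negative results for a fixed coordinate. The constants $A_1,A_2,A_3$ supplied by our proofs are conservative, and we have not calibrated them for finite samples.

## 5. Results for polynomial time procedures

Condition (3.2) involves all $2k$-sparse vectors. It can be relaxed as follows. Let $\delta_1^2(T)$ be the minimum of $\nu+2k\|N\|_{\max}$ over $\nu\ge0$, symmetric $N$ and $W$, subject to
$$
\|W\|^2\le2M,\qquad (WZ-E_T)'(WZ-E_T)\preceq\nu\mathbb I+N. \tag{5.1}
$$
By Schur complements, this is a semidefinite program. Every feasible point gives a pair satisfying (3.2), because $h'Nh\le2k\|N\|_{\max}\|h\|^2$ for $2k$-sparse $h$. In view of (3.3), a feasible point within $k/n$ of the minimum is enough.

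**Theorem 5.1.** *Let $\delta=\delta_1$. For large $n$ and every $\mathbf P\in\mathcal O_n$, with probability at least $1-K(e^{-t}+p^{-2})$,*
$$
B(I)\le Kt\Big[\sqrt s+\min\big\{\sqrt s\,(k\ell)^2/n,\ k\ell\big\}\Big].
$$
*Consequently, if $\rho_n^+\to0$, the procedure of Theorem 4.2, with $\delta_1$ and $\rho_n^+$ in place of $\delta_0$ and $\rho_n$, is honest and has the oracle property. It runs in polynomial time if the selection rule does.*

Consistent polynomial time selection is known to be possible when $\beta_n^{\min}$ is a large multiple of $\sqrt{\ell/n}$. One can use the multistage reweighted LASSO of Zhang (2013), with $\sigma$ estimated as in Sun and Zhang (2012).

For the converse we use the bipartite planted clique conjecture, formulated and supported by Brennan and Bresler (2020). Algorithms may use real arithmetic and sample from standard continuous laws; see Ma and Wu (2015) for discretization.

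**(BPC)** Consider an $N_1\times N_2$ binary matrix. Under $H_0$ its entries are independent fair bits. Under $H_1$, a uniformly chosen $\kappa_1\times\kappa_2$ submatrix is then overwritten with ones. If $N_1,N_2\to\infty$, $\log N_1\asymp\log N_2$, $\kappa_1=o(\sqrt{N_1})$ and $\kappa_2=o(\sqrt{N_2})$, then no randomized polynomial time test has a sum of error probabilities with limit superior less than one.

**Theorem 5.2.** *Assume (BPC), (C.6) and $\log s\asymp\log p$, and put*
$$
r_n=\ell^{-3}\min\{\sqrt s\,k^2/n,\ k\}.
$$
*(a) Every polynomial time certificate satisfies*
$$
\liminf_{n\to\infty}\ \inf_{\mathbf P\in\mathcal O_n}\mathbf P(\hat I=I,\ \hat B\le r_n)\le\alpha .
$$
*(b) If $r_n\ge s$ for all large $n$, then no polynomial time procedure is honest and has the oracle property.*

Theorems 3.2 and 5.2(a) match the bound of Theorem 5.1 up to a factor of order $\ell^5$. To summarize the results on intervals, let $s=n^{a_1}$ and $k=n^{a_2}$ with $0<a_1<a_2<1$, and let $p$ be a power of $n$ satisfying (C.5) and (C.6).

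| Range | Honest intervals of oracle length |
|---|---|
| $a_2<\frac12+\frac{a_1}4$ | exist and can be computed in polynomial time |
| $\frac12+\frac{a_1}4<a_2<\frac12+\frac{a_1}2$ | exist, but under (BPC) cannot be computed in polynomial time |
| $a_2\ge\frac12+\frac{a_1}2$ | do not exist |

As $a_1\downarrow0$, both boundaries tend to the exponent $1/2$ known for one coordinate. They meet the diagonal $a_1=a_2$ at $2/3$ and at $1$. Theorem 5.2 is the only result of this paper that depends on a conjecture.

## 6. Proofs

### 6.1. Notation

The letter $K$ denotes constants that depend only on $M$, and on $\alpha$ where intervals are involved. We take $n$ large. For the upper bounds we may assume $\sigma=1$, by scale equivariance. Put $\theta=\sqrt n\beta$, $\mu=Z\theta$, $C_n=Z'Z$ and $\Omega=\Sigma^{-1}$. We use the following standard inequalities, for $u\ge1$; see Vershynin (2018), Chapters 2, 4 and 6.

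**(F1)** Let $\mathcal V$ be a fixed subspace of dimension $d\le n-u$. With probability at least $1-2e^{-u}$,
$$
|a'(C_n-\Sigma)h|\le K\sqrt{(d+u)/n}\,\|a\|\|h\|\quad\text{for all }a,h\in\mathcal V.
$$

**(F2)** For a fixed matrix $A$ and vector $a$, each of the bounds
$$
|\varepsilon'A\varepsilon-\operatorname{tr}A|\le K(\|A\|_F\sqrt u+\|A\|u),\qquad |a'\varepsilon|\le K\|a\|\sqrt u
$$
holds with probability at least $1-2e^{-u}$.

**(F3)** A sum of at most $n$ independent centered variables with bounded $\psi_1$ norms has $L^r$ norm at most $K\sqrt{nr}$ for $2\le r\le n$. A vector in $\mathbb R^q$ with bounded sub-Gaussian norm has squared length at most $K(q+u)$ with probability at least $1-2e^{-u}$.

### 6.2. Auxiliary results

**Lemma 6.1.** *With probability at least $1-Kp^{-2}$:*

*(i) $\|h\|^2/(2M)\le\|Zh\|^2\le2M\|h\|^2$ for all $2k$-sparse $h$, and $\max_{i,j}x_{ij}^2\le K\ell$;*

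*(ii) $\delta_0^2(T)\le Kk\ell/n$ whenever $1\le|T|\le k$;*

*(iii) $\delta_1^2(T)\le Kk\ell\sqrt{|I|}/n$ for all nonempty $T\subset I$.*

*Proof.* Apply (F1) with $u=5k\ell$ to the at most $p^{3k}$ subspaces spanned by $2k$ coordinate vectors and $k$ columns of $\Omega$. This gives the first part of (i). The second part is a union bound. On the same event, $W=E_T\Omega Z'$ satisfies $\|W\|^2\le2M$. Since
$$
WZ-E_T=E_T\Omega(C_n-\Sigma),
$$
we also obtain (ii). The unknown $\Omega$ serves only to exhibit a feasible point.

Deleting rows of $W$ preserves the inequalities in (5.1), so for (iii) it suffices to take $T=I$. Let $q=|I|$, $w_i=E_I\Omega x_i$ and $D_i=w_ix_i'-E_I$. The $D_i$ are independent and centered, and
$$
(WZ-E_I)'(WZ-E_I)=n^{-2}\sum_iD_i'D_i+n^{-2}\sum_{i\ne i'}D_i'D_{i'}. \tag{6.1}
$$
We have $D_i'D_i\preceq2\|w_i\|^2x_ix_i'+2\mathbb I$. By (F3), outside an event of probability $Kp^{-2}$, the first term of (6.1) is therefore dominated by
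$$
K'\frac{q+\ell}n\,\mathbb I+K\frac{q+\ell}n(C_n-\Sigma).
$$
By (F1), $\|C_n-\Sigma\|_{\max}\le K\sqrt{\ell/n}$ with the same probability. Since $q\ell\le n$, the entries of the last matrix are then at most $K\sqrt q\,\ell/n$ in absolute value.

For the second term of (6.1), use the identity
$$
\sum_{i\ne i'}D_i'D_{i'}=4\,\mathbf E_{\mathcal S}\Big(\sum_{i\in\mathcal S}D_i\Big)'\Big(\sum_{i\notin\mathcal S}D_i\Big),
$$
where $\mathcal S$ is a uniformly random subset of $\{1,\dots,n\}$. For fixed $\mathcal S$, each entry of the product is $\langle Y,\tilde Y\rangle$, where $Y,\tilde Y\in\mathbb R^q$ are independent. By (F3), $\|a'Y\|_{L^r}\le K\sqrt{nr}\|a\|$ for every $a$, and likewise for $\tilde Y$. Minkowski's inequality bounds the $L^r$ norm of $\|\tilde Y\|$ by $K\sqrt{qnr}$. Conditioning on $\tilde Y$ gives
$$
\|\langle Y,\tilde Y\rangle\|_{L^r}\le Knr\sqrt q .
$$
This bound survives averaging over $\mathcal S$. Take $r=4\ell$ and apply Markov's inequality to all $p^2$ entries. With probability at least $1-p^{-2}$, the entries of the second term of (6.1) are at most $K\sqrt q\,\ell/n$ in absolute value. Hence
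$$
\delta_1^2(I)\le K(q+\ell+k\sqrt q\,\ell)/n\le Kk\ell\sqrt q/n.\qquad\square
$$

In the next two lemmas we condition on a design for which Lemma 6.1 holds. Write
$$
V(T)=W(T)P_T^\perp,\qquad g(T)=V(T)\mu,
$$
so that $We(T)=g(T)+V(T)\varepsilon$.

**Lemma 6.2.** *Let $T_*$ be a set of size at most $k$ that does not depend on $\varepsilon$. There is a constant $K_0=K_0(M)$ such that, with probability at least $1-K(e^{-t}+p^{-2})$, the following hold for all $T$ with $1\le|T|\le k$. Here $d=|T\triangle T_*|$, $U=T\cup T_*$ and $u=t+2d\ell$.*

*(i) $\big|\|\varepsilon\|^2/n-1\big|\le K\sqrt{t/n}$ and $\|P_{T\cup I}\varepsilon\|^2\le Kk\ell$.*

*(ii) $\|Z'P_{T_*}^\perp\varepsilon\|_\infty\le K_0\sqrt\ell$ and $\|\xi(T_*)\|_\infty\le K_0\sqrt\ell$.*

*(iii) $\|(P_U-P_T)\varepsilon\|^2+\|(P_U-P_{T_*})\varepsilon\|^2\le K_0d\ell$.*

*(iv) $\big|\|We(T)\|^2-\|V(T)\|_F^2-\|g(T)\|^2\big|\le\frac12\|g(T)\|^2+K(\sqrt{|T|u}+u)$.*

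*Proof.* Parts (i) and (ii) follow from (F2) and union bounds. There are at most $p^d$ sets at distance $d$ from $T_*$. The projections in (iii) have rank at most $d$, so (F2) at level $4d\ell$, summed over $d\ge1$, gives (iii).

For (iv), note that $\|V'V\|\le2M$ and $\|V'V\|_F\le2M\sqrt{|T|}$. Apply (F2) at level $u$ to $\varepsilon'V'V\varepsilon$ and to $g'V\varepsilon$, and use $K\|g\|\sqrt u\le\|g\|^2/2+K^2u/2$. The total failure probability is at most $4\sum_{d\ge0}p^de^{-t-2d\ell}\le8e^{-t}$. $\square$

Set $A_1=\sqrt2(K_0+1)$. For a constant $\Lambda$, let $T_0$ minimize the noiseless criterion
$$
\|P_T^\perp\mu\|^2+\Lambda\ell|T|\qquad\text{over }|T|\le k,
$$
with ties broken in a fixed order. The next lemma is related to the uniqueness of sparse local solutions of concave penalized problems [Zhang and Zhang (2012)]. It requires no assumption on the sizes of the coefficients.

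**Lemma 6.3.** *The constants $\Lambda$ and $A_2$ can be chosen so that the following holds on the event of Lemma 6.2 with $T_*=T_0$. Whenever $B(T)<\infty$,*
$$
|\hat\sigma^2(T)-1|\le K\big(\sqrt{t/n}+k\ell/n\big),\qquad \|P_T^\perp\mu\|^2\le Kk\ell,\qquad |T\triangle T_0|\le K\hat m(T).
$$

*Proof.* Write $\hat m=\hat m(T)$, which is at most $k$. If $U\supset T$ and $|U|\le2k$, then $(P_U-P_T)y=P_Ue(T)$. Since $Z_T'e(T)=0$, Lemma 6.1(i) and (3.1) give
$$
\|(P_U-P_T)y\|^2\le2M\|Z_U'e(T)\|^2\le4M\hat\sigma^2\ell\,(A_1^2|U\setminus T|+\hat m). \tag{6.2}
$$
For $U=T\cup I$ we have
$$
(n-|T|)\hat\sigma^2=\|\varepsilon\|^2-\|P_U\varepsilon\|^2+\|(P_U-P_T)y\|^2,\qquad P_T^\perp\mu=(P_U-P_T)(y-\varepsilon).
$$
Together with (6.2) and Lemma 6.2(i), these prove the first two claims. In particular, $\hat\sigma^2\in[1/2,2]$.

Now take $U=T\cup T_0$, and put $d_1=|T\setminus T_0|$, $d_2=|T_0\setminus T|$ and $d=d_1+d_2$. The constants in the next three displays do not depend on $\Lambda$ or $A_2$. The definition of $T_0$, (6.2) and Lemma 6.2(iii) give
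$$
\|(P_U-P_{T_0})\mu\|^2+\Lambda\ell(d_2-d_1)\le\|(P_U-P_T)\mu\|^2\le K\ell(d+\hat m).
$$
The $2k$-sparse vector $(O_T-O_{T_0})y$ has at least $d_1-\hat m$ entries of absolute value at least $A_2\hat\sigma\sqrt\ell$. Its image under $Z$ is $(P_U-P_{T_0})\mu+(P_U-P_{T_0})\varepsilon-(P_U-P_T)y$. Therefore
$$
\frac{A_2^2\ell}{4M}(d_1-\hat m)\le3\|(P_U-P_{T_0})\mu\|^2+K\ell(d+\hat m).
$$
Combining the two inequalities, we find a constant $K_1$ such that
$$
\frac{A_2^2}{12M}(d_1-\hat m)+\Lambda(d_2-d_1)\le K_1(d+\hat m).
$$
Choose $\Lambda=K_1+1$ and $A_2^2=24M\Lambda$. The left side becomes $\Lambda d-2\Lambda\hat m$, and hence $d\le(3K_1+2)\hat m$. $\square$

All the lower bounds use one Gaussian family. Let $S=\{1,\dots,s\}$, and let $x_S\sim N(0,\mathbb I_s)$, $x^0\sim N(0,\mathbb I_{p-s})$ and $f\sim N(0,1)$ be independent. For $\vartheta\in\mathbb R^s$, $\Gamma\in\mathbb R^{(p-s)\times s}$ and $\gamma\in\mathbb R^{p-s}$, let $\mathbf P_{\vartheta,\Gamma,\gamma}$ be the law of $n$ independent copies of $(x,y)$, where
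$$
x_{S^c}=x^0+\Gamma x_S+\gamma f,\qquad y=x_S'\vartheta+f. \tag{6.3}
$$
Write $\mathbf f\in\mathbb R^n$ for the vector of copies of $f$.

**Lemma 6.4.** *Suppose that $\|\Gamma\|\le1/2$, $\|\gamma\|\le1/2$, and $\gamma$ has at most $k-s$ nonzero entries. Then $\mathbf P_{\vartheta,\Gamma,\gamma}\in\mathcal P_n$, with*
$$
\sigma^2=(1+\|\gamma\|^2)^{-1},\qquad \beta_S=\vartheta-\sigma^2\Gamma'\gamma,\qquad \beta_{S^c}=\sigma^2\gamma .
$$
*It lies in $\mathcal O_n$ if $\gamma=0$ and $\min_j\vartheta_j\ge\beta_n^{\min}$. If $\sqrt n\|\Gamma'\gamma\|/\|\gamma\|\to\infty$, then $\|b(S)\|^2\ge n\|\Gamma'\gamma\|^2/4$ with probability tending to one.*

*Proof.* Given $x$, the variable $f$ is normal with mean $\sigma^2\gamma'(x_{S^c}-\Gamma x_S)$ and variance $\sigma^2$. This identifies the parameters. The vector $x$ is obtained from $(x_S,x^0+\gamma f)$ by a linear map with singular values in $[2/3,3/2]$. So the eigenvalues of $\Sigma$ lie in $[4/9,3]$, and (C.1) and (C.2) hold with $M=4$.

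Given $X_S$, the vector $b(S)$, restricted to $S$, is normal with mean $\sigma\sqrt n\,\Gamma'\gamma$ and covariance $\|\gamma\|^2(Z_S'Z_S)^{-1}$. Since $s=o(n)$, we have $\|Z_S'Z_S-\mathbb I\|\to0$ in probability. Projecting onto the direction of $\Gamma'\gamma$ proves the last claim. $\square$

We compare two null laws with mixtures of alternatives. Let $k'=k-s$ and $a>0$.

*Pair 1.* Under both laws, $\Gamma$ consists of $\frac12\mathbb I_s$ followed by zero rows. The null has $\gamma=0$. Under the alternative, the first $s$ entries of $\gamma$ are $\pm a/\sqrt n$ with independent fair signs, and the rest vanish.

*Pair 2.* The null has $\Gamma=0$ and $\gamma=0$. Under the alternative, $\gamma=a\mathbf 1_L/\sqrt n$ for a uniformly random set $L$ of size $k'$, and $\Gamma=\gamma\mathbf 1_s'/\sqrt s$.

**Lemma 6.5.** *Let $\vartheta$ have any distribution, the same under the null and the alternative, independently of everything else.*

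*(i) For Pair 1, the total variation distance is at most $\{\exp(2sa^4)-1\}^{1/2}+o(1)$. If $sa^4$ is bounded, the alternative is contiguous to the null.*

*(ii) For Pair 2, under (C.6), the total variation distance tends to zero if $a^2\le c_0\ell/2$.*

*Proof.* The law of $(\vartheta,X_S,\mathbf f)$ is the same in all cases. Given these variables, the alternative adds a random matrix $\Xi$ to the Gaussian matrix $X_{S^c}$. The conditional second moment of the likelihood ratio is thus $\mathbf E\exp\langle\Xi,\tilde\Xi\rangle$, where $\tilde\Xi$ is a conditionally independent copy.

For Pair 1, $\Xi=\mathbf f\gamma'$. When $\|\mathbf f\|^2\le2n$, the second moment is $\cosh^s(a^2\|\mathbf f\|^2/n)\le\exp(2sa^4)$.

For Pair 2, $\Xi=(\mathbf f+X_S\mathbf 1_s/\sqrt s)\gamma'$. When the vector in parentheses has squared norm at most $3n$, the second moment is at most
$$
\mathbf E\exp(3a^2|L\cap\tilde L|)\le\exp\{k^2e^{3a^2}/(p-s)\}\to1 .
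$$
Here we bounded the hypergeometric moment generating function by the binomial one. Both conditioning events have probability tending to one, so the claims follow from the Cauchy–Schwarz inequality. $\square$

### 6.3. Proofs of the main results

**Proof of Theorem 3.1.** Set $A_0=\sqrt2A_2+K_0+1$. We work on the events of Lemma 6.1 and of Lemma 6.2, the latter for both $T_*=T_0$ and $T_*=I^+$. Part (c) is Lemma 6.1(ii).

(a) We may assume $B(T)<\infty$. Let $h=\theta-O_T\mu$. It is $2k$-sparse, and
$$
Zh=P_T^\perp\mu,\qquad g(T)=WZh,\qquad \|E_Th\|=\|b(T)\|.
$$
Lemmas 6.1(i) and 6.3 give $\|h\|^2\le Kk\ell$. By (3.2),
$$
\|b(T)\|^2\le2\|g(T)\|^2+Kk\ell\,\delta^2. \tag{6.4}
$$
Since $\|V(T)\|_F^2\le2M|T|$, the bound on $\hat\sigma^2$ in Lemma 6.3 gives
$$
\big|\hat\sigma^2Q(T)-\{\|We(T)\|^2-\|V(T)\|_F^2\}\big|\le K\big(\sqrt{|T|t}+k^2\ell/n\big). \tag{6.5}
$$
By the same lemma, $d=|T\triangle T_0|$ satisfies $t+2d\ell\le K\hat u$. Hence Lemma 6.2(iv) and (6.5) imply
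$$
\|g(T)\|^2\le K\big\{Q(T)_++\sqrt{|T|\hat u}+\hat u+k^2\ell/n\big\}.
$$
Finally, Lemma 6.2(iii) gives
$$
\|\xi(T)-\xi(T_0)\|^2\le2M\|(P_T-P_{T_0})\varepsilon\|^2\le Kd\ell\le K\hat u .
$$
With (6.4), this proves (a) when $A_3$ is large enough.

(b) Let $\theta^+$ agree with $\theta$ on $I^+$ and vanish elsewhere. Put $\mu^-=Z(\theta-\theta^+)$, so that $\|\mu^-\|^2\le Km\ell$. Then
$$
e(T)=P_{I^+}^\perp\varepsilon+r,\qquad O_Ty=\theta^++\xi(I^+)+\tilde r,
$$
where $\tilde r$ is supported on $T$ and
$$
r=P_T^\perp\mu^--(P_T-P_{I^+})\varepsilon,\qquad Z\tilde r=P_T\mu^-+(P_T-P_{I^+})\varepsilon .
$$
Lemma 6.2(iii) gives $\|r\|^2+\|\tilde r\|^2\le Km\ell$. Also $\|P_{T\cup I}^\perp\varepsilon\|\le\|e(T)\|\le\|\varepsilon\|+\|r\|$, so $\hat\sigma^2\in[1/2,2]$.

By Lemma 6.2(ii) and the choice of $A_0$, an index $j\in I^+$ is counted in the first term of (3.1) only if $|\tilde r_j|>\sqrt\ell$. That term is therefore at most $m+\|\tilde r\|^2/\ell\le Km$.

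By the choice of $A_1$, the second term is at most $\ell^{-1}\|Z_{\mathcal J}'r\|^2$, where $\mathcal J=\{j:|z_j'r|>\sqrt\ell\}$. Every $\mathcal J'\subset\mathcal J$ with $|\mathcal J'|\le k$ satisfies
$$
\ell|\mathcal J'|\le\|Z_{\mathcal J'}'r\|^2\le2M\|r\|^2\le Km\ell .
$$
If $m/k$ is below a small constant, this forces $|\mathcal J|<k$, and we may take $\mathcal J'=\mathcal J$. Thus $\hat m(T)\le Km\le k$, and (6.5) applies.

Lastly, $\|g(T)\|^2\le2M\|\mu^-\|^2\le Km\ell$ and $|T\triangle I^+|\le m$. Lemma 6.2(iv) with $T_*=I^+$ and (6.5) now give the required bound on $Q(T)_+$, and hence on $B(T)$. $\square$

**Proof of Theorem 3.2.** Take $\vartheta=\beta_n^{\min}\mathbf 1_s$, so that both null laws lie in $\mathcal O_n$.

In Pair 1, let $a^4=c_1/s$, with $c_1$ so small that the total variation distance is at most $\eta+o(1)$. Then $n\|\Gamma'\gamma\|^2=\sqrt{c_1s}/4$. In Pair 2, let $a^2=c_0\ell/2$. Then the distance tends to zero, and
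$$
n\|\Gamma'\gamma\|^2=n\|\gamma\|^4=(a^2k')^2/n\ge c_0^2(k\ell)^2/(16n).
$$
In both cases $\|\gamma\|\to0$ and $\sqrt n\|\Gamma'\gamma\|/\|\gamma\|\to\infty$, so Lemma 6.4 applies.

For each $n$, use the pair with the larger value of $n\|\Gamma'\gamma\|^2$. If $c$ is small enough, then $\|b(S)\|^2>cs\rho_n^2$ with probability tending to one under the alternative. By (2.1), the event $\{\hat I=S,\ \hat B\le cs\rho_n^2\}$ has probability at most $\alpha+o(1)$ under the alternative. Its probability under the null is then at most $\alpha+\eta+o(1)$. $\square$

**Proof of Theorem 4.1.** Write $T=\hat I$, $q=|T|$ and $B=B(T)$, and let $\Pi$ be the proportion of intervals that miss. We work on the event used in the proof of Theorem 3.1, whose probability tends to one uniformly. If $B=\infty$, then $\Pi=0$. Otherwise $\hat\sigma=1+o(1)$ by Lemma 6.3, and $v_j(T)\in[1/(2M),2M]$ for $j\in T$. All $o(1)$ terms below are deterministic and uniform on $\mathcal P_n$.

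*Case 1: $B\le\epsilon_n^{1/2}q$.* Since $Z(O_T-O_{T_0})=P_T-P_{T_0}$,
$$
\sum_j\big(\sqrt{v_j(T)}-\sqrt{v_j(T_0)}\big)^2\le\|O_T-O_{T_0}\|_F^2\le4M|T\triangle T_0|.
$$
Combine this with Theorem 3.1(a) and Markov's inequality. All but $K\epsilon_n^{1/4}q$ indices $j\in T$ belong to $T_0$ and satisfy
$$
|b_j(T)|+|\xi_j(T)-\xi_j(T_0)|+\big|\sqrt{v_j(T)}-\sqrt{v_j(T_0)}\big|\le\epsilon_n^{1/8}.
$$
Also $|T_0|/q=1+o(1)$. By (1.2) and $\hat\omega\ge1$,
$$
\Pi\le o(1)+\frac1{|T_0|\vee1}\sum_{j\in T_0}\mathbf 1\Big\{|\xi_j(T_0)|>(z-o(1))\sqrt{v_j(T_0)}\Big\}. \tag{6.6}
$$
Given $X$, the ratio $\xi_j(T_0)/\sqrt{v_j(T_0)}$ equals $a'\varepsilon$ for a fixed unit vector $a$ in the span of $Z_{T_0}$. By Lemma 6.1(i), $a_i^2\le(P_{T_0})_{ii}\le Kk\ell/n\to0$. The Berry–Esseen theorem shows that the right side of (6.6) has conditional mean at most $\alpha+o(1)$ given $X$.

*Case 2: $\epsilon_n^{1/2}q<B<\infty$.* Now $\hat\omega^2=B/(\epsilon_nq)$, and a miss at $j$ requires $|\xi_j(T)+b_j(T)|\ge\hat\omega/K$. Let $Y=\|\xi(T_0)\|^2/(|T_0|\vee1)$, so that $\mathbf E(Y\mid X)\le2M$. Theorem 3.1(a) gives $|T_0|\le q+B$ and
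$$
\Pi\le K\,\frac{\|\xi(T_0)\|^2+B}{q\hat\omega^2}\le K(Y+1)\frac{\epsilon_n(q+B)}B\le K(Y+1)\epsilon_n^{1/2}.
$$
Adding the bounds for the two cases and taking expectations proves the theorem. $\square$

**Proof of Theorem 4.2.** *Sufficiency.* Condition (4.2) is equivalent to $\rho_n\to0$. Honesty follows from Theorem 4.1. On $\mathcal O_n$, (3.4) gives $B(I)/s\le K\rho_n^{3/2}\le\epsilon_n$ with probability tending to one. Then $\hat\omega=1$ whenever $\hat I=I$. Also $\hat\sigma(I)/\sigma\to1$ in probability, which gives the oracle length.

A consistent selection rule exists: report any $T$ with $1\le|T|\le k$ and $\hat m(T)=0$, and the empty set if there is none. On $\mathcal O_n$, the set $I$ qualifies by Theorem 3.1(b) with $m=0$. By Lemma 6.3, no set other than $T_0$ qualifies, so $I$ is the only one.

*Necessity.* Suppose that (4.2) fails, and that some honest procedure has the oracle property. Along a subsequence, either $s$ is constant or $k\ell\ge c_2\sqrt{ns}$ for some $c_2>0$. In the first case use Pair 1 with $a=1$, and put $\tau=1/2$. In the second case put $\tau=c_0c_2/4$ and use Pair 2 with $a^2=\tau\sqrt{ns}/k'\le c_0\ell/2$. By Lemmas 6.4 and 6.5, in both cases the alternative is contiguous to the null, and under the alternative
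$$
\sqrt n\,|\vartheta_j-\beta_j|=\tau+o(1)\qquad\text{for all }j\in S. \tag{6.7}
$$

Let $\vartheta$ be uniform on $[R,2R]^s$, where $R=s\vee\beta_n^{\min}$. Let $\hat\vartheta$ be the least squares estimator on $S$, and put $\zeta=\sqrt n(\hat\vartheta-\vartheta)$. Under both laws, $\zeta$ is $N(0,(Z_S'Z_S)^{-1})$ given $X_S$, and $\max_{j\in S}|v_j(S)-1|\to0$ in probability. On $\{\hat I=S\}$, define the standardized intervals
$$
\tilde J_j=\sqrt{n/v_j(S)}\,(\hat\vartheta_j-J_j).
$$

Consider first the null. Given $(X,\mathbf f)$, the law of $\hat\vartheta$ is within total variation distance $\|\zeta\|_1/(R\sqrt n)=o_p(1)$ of the uniform law on $[R,2R]^s$. The data are a function of $(X,\hat\vartheta,P_S^\perp\mathbf f)$. Moreover, $\mathbf f$ is independent of $X$, so $\zeta$ is independent of $P_S^\perp\mathbf f$ given $X$. Hence, up to an error $o(1)$ in total variation, each $\zeta_j/\sqrt{v_j(S)}$ is standard normal given the data. Since $\mathbf P(\hat I=S)\to1$, honesty gives
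$$
\mathbf E\Big[\frac1s\sum_{j\in S}\Phi(\tilde J_j);\ \hat I=S\Big]\ge1-\alpha-o(1), \tag{6.8}
$$
where $\Phi(\cdot)$ denotes standard normal measure.

By the oracle property, all but $o_p(s)$ of the $\tilde J_j$ have length at most $2z+o(1)$. Such an interval has measure at most $1-\alpha+o(1)$. It comes within $o(1)$ of this value only if its endpoints are $\pm z+o(1)$. So (6.8) implies that, for every $\eta>0$, the event
$$
\hat I=S,\quad\text{and}\quad \tilde J_j\subset[-z-\eta,z+\eta]\ \text{ for all but at most $\eta s$ indices } j
$$
has null probability tending to one. By contiguity, the same is true under the alternative. There, (6.7) gives
$$
1-\mathrm{FCR}\le\eta+\Phi(z+\eta+\tau)-\Phi(-z-\eta+\tau)+o(1).
$$
For small $\eta$, the limit of the right side is less than $1-\alpha$. Since the alternative is a mixture of laws in $\mathcal P_n$, this contradicts honesty. $\square$

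**Proof of Theorem 5.1.** The point $W=0$, $\nu=1$, $N=0$ is feasible in (5.1). With Lemma 6.1(iii), this gives $\delta_1^2(I)\le\min\{1,Kk\ell\sqrt s/n\}$. Substitute into Theorem 3.1(b) with $T=I$ and $m=0$ to obtain the stated bound. In particular, $B(I)/s\le Kt(\rho_n^+)^2$. The sufficiency argument for Theorem 4.2 now applies with $\rho_n^+$ in place of $\rho_n$. $\square$

**Proof of Theorem 5.2.** Apply (BPC) with
$$
N_1=s+1,\qquad N_2=p-s,\qquad \kappa_1=\lfloor\sqrt s\,\ell^{-1/4}\rfloor,\qquad \kappa_2=k'.
$$
Under $H_1$, let $\mathcal R$ and $L$ be the planted rows and columns. We turn the binary matrix into a regression sample in three polynomial time steps.

*Step 1: Gaussian entries.* Let $a=\ell^{-1/2}/4$, let $\phi$ be the standard normal density, and put $\phi_a=\phi(\cdot-a)$. Replace each one by a draw from $\phi_a$. Replace each zero by a draw from the density proportional to $(2\phi-\phi_a)_+$, obtained by rejection sampling from $\phi$. A fair bit is mapped to a law whose total variation distance from $\phi$ is at most
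$$
\int(\phi_a-2\phi)_+\le1-\Phi\big(a^{-1}\log2-a/2\big)\le p^{-3}.
$$
There are at most $p^2$ entries. Up to an error $o(1)$ in total variation, the result is a standard Gaussian matrix under $H_0$, and such a matrix plus $a\mathbf 1_{\mathcal R}\mathbf 1_L'$ under $H_1$.

*Step 2: rotation.* Multiply on the left by a random orthogonal matrix, uniformly distributed subject to having first row $\mathbf 1'/\sqrt{s+1}$. Call the result $G$. Its noise is still standard Gaussian, independently of the rotation. Under $H_1$, each column in $L$ has mean $(g_0,\ g_1\psi')'$, where $\psi$ is uniform on the unit sphere of $\mathbb R^s$ and
$$
g_0^2=\frac{a^2\kappa_1^2}{s+1}\asymp\ell^{-3/2},\qquad g_1^2=a^2\kappa_1\Big(1-\frac{\kappa_1}{s+1}\Big)\asymp\sqrt s\,\ell^{-5/4}.
$$

*Step 3: regression data.* Generate independent standard Gaussian arrays $\mathbf f\in\mathbb R^n$, $X_S\in\mathbb R^{n\times s}$ and $\tilde G\in\mathbb R^{n\times(p-s)}$. Let
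$$
\lambda^2=\min\{1,n/(k\sqrt s)\},\qquad F=\frac{[\mathbf f,\ \lambda X_S]}{2\sqrt n}.
$$
Since $s=o(n)$, we have $\|F\|\le1$ with probability tending to one. On that event, set
$$
X_{S^c}=FG+(\mathbb I-FF')^{1/2}\tilde G,\qquad y=X_S\vartheta+\mathbf f,\qquad \vartheta=\beta_n^{\min}\mathbf 1_s .
$$
Given $F$, and given $L$ and $\psi$ under $H_1$, the columns of $X_{S^c}$ are independent normal vectors with covariance $\mathbb I$. Up to $o(1)$ in total variation, the sample therefore has law $\mathbf P_{\vartheta,0,0}\in\mathcal O_n$ under $H_0$. Under $H_1$ it is a mixture of the laws (6.3), with
$$
\gamma=\frac{g_0\mathbf 1_L}{2\sqrt n},\qquad \Gamma=\frac{\lambda g_1\mathbf 1_L\psi'}{2\sqrt n}.
$$
Here $\|\gamma\|\to0$ and $\|\Gamma\|^2=O(\ell^{-5/4})$. Also $\sqrt n\|\Gamma'\gamma\|/\|\gamma\|=\sqrt n\|\Gamma\|\to\infty$, because $\log s\asymp\ell$. Thus Lemma 6.4 applies. We have $\sqrt n\,\Gamma'\gamma=D\psi$, where
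$$
D^2=\frac{\lambda^2g_0^2g_1^2k'^2}{16n}\asymp\ell^{-11/4}\min\{\sqrt s\,k^2/n,\ k\}=\ell^{1/4}r_n. \tag{6.9}
$$

(a) Run the certificate on this sample, and accept $H_0$ if $\hat I=S$ and $\hat B\le r_n$. By (6.9), Lemma 6.4 and (2.1), the acceptance probability under $H_1$ is at most $\alpha+o(1)$. If (a) failed, the acceptance probability under $H_0$ would have limit inferior greater than $\alpha$. The sum of the error probabilities would then have limit superior less than one, contrary to (BPC).

(b) Suppose that a polynomial time honest procedure has the oracle property. Draw $j$ uniformly from $S$, and accept $H_0$ if
$$
\hat I=S,\qquad \vartheta_j\in J_j,\qquad |J_j|\le(2z+1)/\sqrt n .
$$
Under $H_0$, honesty and the oracle property give acceptance probability at least $1-\alpha-o(1)$. Under $H_1$, we have $\sqrt n|\vartheta_j-\beta_j|=\sigma^2D|\psi_j|$. This tends to infinity in probability, since $D^2/s\to\infty$ by (6.9) and $\sqrt s\,\psi_j$ is asymptotically standard normal. So, outside an event of probability $o(1)$, acceptance implies $\hat I=S$ and $\beta_j\notin J_j$. By honesty, this has probability at most $\alpha+o(1)$. The sum of the error probabilities is at most $2\alpha+o(1)$. Since $\alpha<1/2$, this contradicts (BPC). $\square$
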